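# Approximation Thresholds of Covering Constraints in Submodular Minimization: Instance Optimality and Integrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation factors for constrained submodular minimization are usually called tight when they are tight on the worst constraint of a given type. We ask how well each individual constraint can be handled. We answer this for submodular cover constraints, which include matroid, cardinality, set cover and multi-cover constraints. One combinatorial parameter determines the optimal factor of every such constraint up to logarithmic terms, and a single polynomial-time algorithm attains it to within these terms. For constant factors the answer is exact, and it is always an integer. If some algorithm achieves a factor $m+1-\epsilon$ on a constraint with quasi-polynomially many value queries, then enumeration followed by threshold rounding of the Lovász extension achieves $m+\delta$ on that constraint in quasi-polynomial time, for every $\delta>0$. In particular, any constant factor below 2 yields an approximation scheme. For general constraints this fails: every real number above 1 occurs as a threshold.

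## 1 INTRODUCTION

Submodular functions describe costs with economies of scale. Let $V$ be a ground set of $n\ge2$ elements, and write $f(v|X)=f(X\cup\{v\})-f(X)$ for the gain of $v$ at $X$. A *cost* is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ whose gains are nonnegative (monotonicity) and do not increase as $X$ grows (submodularity). We study

$$\text{Problem 1: }\ \min_{X\in\mathcal C}f(X),\qquad \mathcal C=\{X\subseteq V: c(X)=N\}.$$

Here $c$ is an integer-valued monotone submodular function with $c(\emptyset)=0$ and $c(V)=N\ge 2$. We call $\mathcal C$ a *covering constraint* and denote the optimal value by OPT. Both functions are given by value oracles.

**Applications.** A matroid rank function $c$ gives cardinality, spanning tree and matroid span constraints. A satisfiable system $\sum_{v\in X}a_{iv}\ge b_i$ with nonnegative integer data corresponds to $c(X)=\sum_i\min\{b_i,\sum_{v\in X}a_{iv}\}$. This includes vertex, edge, set and multi-set covers. Adding the functions $c$ intersects the constraints. Uses in sensor placement and data selection are described in [10].

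**Previous Work.** Our starting point is the relaxation framework of Iyer, Jegelka and Bilmes [12]. For constraints $|X\cap W|\ge b_W$, they round the Lovász extension within a factor $\max_W(|W|-b_W+1)$, extending [9] (see also [13]). They observe that this bound complements those of semigradients [11] and ellipsoidal approximation [7]. Their comparison raises two questions: what is the right factor for a given constraint, and does one method always achieve it?

Known oracle lower bounds do not answer these questions, because they choose the constraint as well as the cost. This is so for vertex covers, edge covers and spanning trees [6, 9], for cardinality constraints [15], and for general submodular covers [10]. The symmetry gap method [16] likewise proves hardness for a blown-up instance. Table 1 summarizes the situation.

| Scope of the lower bound | Accuracy | Source |
|---|---|---|
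| Worst vertex cover constraint | exact constant | [6, 9] |
| Worst tree, edge cover, cardinality or submodular cover constraint | exponent | [6, 9, 10, 15] |
| Every covering constraint | logarithmic factors | **Theorem 1** |
| Every covering constraint with a constant factor | exact constant | **Theorem 3** |

Table 1: Matching bounds for Problem 1.

This paper gives matching bounds for each constraint. Theorem 1 identifies a parameter, the grid number $\gamma(\mathcal C)$. A factor $O(\gamma\log N)$ is achievable in polynomial time, while $Q$ queries cannot beat $\Omega(\gamma/\log(NQ))$. Our main result, Theorem 3, shows that a constant factor below $m+1$ can always be improved to $m+\delta$. Consequently *every* class of covering constraints with quasi-polynomial $N$ has an approximation threshold in $\{1,2,3,\dots,\infty\}$. No closure property of the class is assumed.

The closest structural result we know is due to Yolov [18]. It bounds the number of minimal transversals of a hypergraph with no large matching minor. It corresponds to our case $m=1$, and its exponent grows exponentially with the rank. Our lower bounds use the planted functions of [7, 15]. Our sampling argument follows Călinescu, Chekuri and Vondrák [3]. Lemma 7 adapts the counting of shattered sets by Alon, Hanneke, Holzman and Moran [2], of which a version for larger alphabets appears in [8, Lemma 98]. The main new steps are Lemmas 5 and 6, which connect this counting to oracle hardness.

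**Paper Roadmap.** Section 2 fixes notation and Section 3 proves the lower bounds. Section 4 gives the polynomial-time algorithm. Section 5 proves that thresholds are integers. Section 6 treats specific constraints.

## 2 RELAXATIONS AND MINORS

**Convex relaxation.** Order a set $T$ arbitrarily. Its *greedy vector* $y$ assigns to each $v\in T$ the gain of $v$ over its predecessors, and is zero outside $T$. By submodularity [5],

$$0\le y_v\le f(\{v\}),\qquad y(T)=f(T),\qquad y(X)\le f(X)\ \text{ for all }X. \tag{1}$$

We use the following result, obtained by minimizing the Lovász extension and rounding at the threshold $1/m$.

**Fact 1** ([9], [12, Theorem 1]). *Let $\mathcal W$ be a list of nonempty sets of size at most $m$. In deterministic time polynomial in $n$ and $|\mathcal W|$, one can find a set meeting all members of $\mathcal W$ whose cost is at most $m$ times the minimum cost of such a set.*

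Write $d(Y)=N-c(Y)$ for the *deficit* of $Y$. Whenever $Y\cup X\in\mathcal C$, submodularity gives Wolsey's inequality [17]:

$$\sum_{v\in X}c(v|Y)\ge d(Y). \tag{2}$$

**Oracle model.** For $Q\ge2$, a *$(\rho,Q)$-algorithm for $\mathcal C$* makes at most $Q$ queries to $f$. For every cost $f$, it returns a feasible set of cost at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$. It may be tailored to $\mathcal C$ and use unlimited computation. For our own algorithms, running time counts arithmetic operations and calls to both oracles. We write $\log$ for $\log_2$.

**Minors.** A *minor* is a pair $(A,E)$ of disjoint subsets of $V$. The elements of $A$ are already chosen, and those outside $A\cup E$ are forbidden. A *completion* is a set $X\subseteq E$ with $A\cup X\in\mathcal C$. Let $\tau(A,E)$ be the least size of a completion, or $\infty$ if there is none. Two kinds of minors will account for all hardness.

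The *grid number* $\gamma=\gamma(\mathcal C)\ge1$ is the largest $k$ such that some minor has $\tau\ge k$ and $k$ pairwise disjoint completions.

An *$(m,\eta)$-obstruction of order $k$* is a minor $(A,E)$ with $\tau(A,E)=k\ge1$, together with disjoint $m$-element subsets of $E$, called *cells*. A *selector* consists of one element from each cell. We require that every selector can be extended to a completion by adding at most $\eta k$ elements. The model example is a constraint that asks for one element from each of $k$ disjoint $m$-sets.

## 3 LOWER BOUNDS

The first lemma holds for every family $\mathcal C$ that is closed under supersets.

**Lemma 1.** *Let $k\ge1$ be an integer with $\tau(A,E)\ge k$, let $\beta>0$, and let $R$ be a random completion. Suppose that*

$$\Pr\big[|R\cap S|>\beta\big]\le\frac1{3(Q+1)}\quad\text{for all }S\subseteq E\text{ with }|S|\le k.$$

*Then every $(\rho,Q)$-algorithm for $\mathcal C$ has $\rho\ge k/\beta$.*

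*Proof.* Let the weight $w$ be $0$ on $A$, $1$ on $E$, and $k$ elsewhere. Define

$$f_0(X)=\min\{k,w(X)\},\qquad f_R(X)=\min\big\{k,\ w(X\setminus R)+\min\{|X\cap R|,\beta\}\big\}.$$

Both are costs, and $f_R\le f_0$. Every feasible set has $f_0$-value $k$, while $f_R(A\cup R)\le\beta$.

Fix a set $X$. If $X\not\subseteq A\cup E$, both functions equal $k$ at $X$. Otherwise fix $S\subseteq X\cap E$ of size $f_0(X)$. If $|R\cap S|\le\beta$, then $f_R(X)\ge f_R(S)=|S|=f_0(X)$. Hence $f_R(X)\ne f_0(X)$ has probability at most $1/(3(Q+1))$.

Fix the algorithm's random bits and run it on $f_0$. With probability at least $2/3$ over $R$, the two functions agree on all queries and on the output. The run on $f_R$ is then identical, and its output is infeasible or has $f_R$-value $k$. The run on $f_R$ also succeeds with probability at least $2/3$. Both events therefore hold for some choice of $R$ and random bits, which gives $k\le\rho\beta$. □

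**Lemma 2.** *Every $(\rho,Q)$-algorithm for a covering constraint has $\rho=\Omega(\gamma/\log(NQ))$.*

*Proof.* Let $(A,E)$ attain $\gamma$. Summing (2) over the disjoint completions gives $\sum_{v\in E}c(v|Y)\ge\gamma\, d(Y)$ for all $Y\supseteq A$. Adding a uniformly random element of $E$ thus multiplies the expected deficit by at most $1-\gamma/|E|$.

Draw $\lceil(|E|/\gamma)\ln(2N)\rceil$ elements independently. The expected deficit is then at most $1/2$. Deficits are integers, so the drawn set is a completion with probability at least $1/2$. Let $R$ be the drawn set conditioned on this event.

Let $|S|\le\gamma$. Before conditioning, the number of draws in $S$ is binomial with mean at most $\lambda=1+\ln(2N)$. By the Chernoff bound, it exceeds any $\beta\ge6\lambda$ with probability at most $2^{-\beta}$. Conditioning at most doubles this probability. Apply Lemma 1 with $k=\gamma$ and $\beta=\max\{6\lambda,\log(6(Q+1))\}$. □

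**Lemma 3.** *Suppose $\mathcal C$ has an $(m,\eta)$-obstruction of order $k\ge\eta^{-2}\ln(3(Q+1))$, where $\eta>0$. Then every $(\rho,Q)$-algorithm has $\rho>m-2\eta m^2$.*

*Proof.* Choose a uniformly random selector $P$, and extend it to a completion $R$ by at most $\eta k$ elements. For $|S|\le k$, the variable $|P\cap S|$ is a sum of at most $k$ independent indicators and has mean at most $k/m$. By Hoeffding's inequality, it exceeds $k/m+\eta k$ with probability at most $\exp(-2\eta^2k)$. Lemma 1 with $\beta=k/m+2\eta k$ gives $\rho\ge m/(1+2\eta m)>m-2\eta m^2$. □

## 4 ONE ALGORITHM FOR ALL COVERING CONSTRAINTS

We combine threshold rounding with greedy completion. When the completion stalls, we find a violated inequality of the form (2), in the round-or-cut style of [4]. The fractional point is updated by the relaxation method for linear inequalities [1].

Fix a feasible set $U$ and an integer $k\ge1$. Put $t=2(k+1)$ and $L=2t\ln(4N)$. Call $Y\subseteq U$ a *bottleneck* if

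$$d(Y)>0\quad\text{and}\quad\sum_{v\in U}c(v|Y)\le L\,d(Y).$$

**Lemma 4.** *Let $k\ge\gamma$, and let $A\subseteq U$ satisfy $\tau(A,U\setminus A)>k$. A polynomial-time procedure finds a bottleneck containing $A$ with probability at least $1/2$.*

*Proof.* Let $E=U\setminus A$. If $|E|\le L$, then $A$ is a bottleneck, because $c(v|A)\le d(A)$. Otherwise, order $E$ randomly and cut out $t$ disjoint segments of length $h=\lfloor|E|/t\rfloor\ge|E|/(2t)$. Test the union of $A$ with every prefix of every segment.

Consider one segment. As long as the current union is not a bottleneck, the next element multiplies the expected deficit by at most $1-L/|E|$. Call the segment *bad* if it yields no bottleneck and is not a completion. This has probability at most $N\exp(-Lh/|E|)\le1/4$.

By Markov's inequality, with probability at least $1/2$ there are $t/2=k+1$ segments that are not bad. They cannot all be completions, since then $\gamma\ge k+1$. So one of them yields a bottleneck. □

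**Algorithm 1** Round, complete or cut

Input: an integer $k\ge1$ and a budget $\Delta>0$.

Set $U=\{v:f(\{v\})\le\Delta\}$, and stop if $U\notin\mathcal C$. Set $x=0\in\mathbb R^U$. Repeat the following $4n^2+1$ times.

1. Let $T=\{v\in U:x_v\ge1/(2L)\}$.
2. If $f(T)>4L\Delta$, let $y$ be the greedy vector of $T$, set $u=-y/\Delta$, and go to step 5.
3. Set $A=T$. While $d(A)>0$ and some $v\in U$ has $c(v|A)\ge d(A)/k$, add $v$ to $A$. If $A$ is now feasible, return it.
4. Run the procedure of Lemma 4 up to $\lceil\log(15n^2)\rceil$ times to find a bottleneck $Y\supseteq A$, and stop if none is found. Set $u_v=c(v|Y)/d(Y)$.
5. Replace $x$ by the projection of $x+u/(2n)$ onto $[0,1]^U$.

**Theorem 1.** *One randomized polynomial-time algorithm achieves a factor $O(\gamma(\mathcal C)\log N)$ on every covering constraint $\mathcal C$. This is within $O(\log N\cdot\log(NQ))$ of the factor of any $Q$-query algorithm for the same $\mathcal C$.*

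*Proof.* If the set of all elements of cost zero is feasible, return it. Otherwise, run Algorithm 1 for all $k\le n$ and all positive $\Delta=2^if(\{v\})$ with $v\in V$ and $0\le i\le\lceil\log n\rceil$. Return the cheapest output.

Let $R$ be optimal. Its cost is between one and $n$ times its largest singleton cost. So some run has $k=\gamma$ and $\mathrm{OPT}\le\Delta\le2\,\mathrm{OPT}$, and in this run $R\subseteq U$.

On reaching step 4, all gains are below $d(A)/k$, so (2) gives $\tau(A,U\setminus A)>k$. Lemma 4 applies, and with probability at least $2/3$ step 4 never fails.

We claim that every update has $\langle u,1_R-x\rangle\ge1/2$. In step 2, (1) gives $y(R)\le\Delta$ and $\langle y,x\rangle\ge f(T)/(2L)>2\Delta$. In step 4, (2) gives $u(R)\ge1$. There $u$ vanishes on $T$ and sums to at most $L$, so $\langle u,x\rangle\le1/2$. This proves the claim.

In both cases $|u_v|\le1$. Each update therefore lowers $\|x-1_R\|^2$ by at least $1/(2n)-1/(4n)=1/(4n)$. This quantity starts at $|R|\le n$, so the run returns a set after at most $4n^2$ updates.

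Each element added in step 3 multiplies the deficit by at most $1-1/k$, so at most $k\ln N+1$ elements are added. The output costs at most $(4L+k\ln N+1)\Delta=O(\gamma\log N)\,\mathrm{OPT}$. The comparison with other algorithms follows from Lemma 2. □

## 5 INTEGER THRESHOLDS

We now remove the logarithmic losses when the factor is constant. Fix integers $m\ge1$ and $k\ge2$, and a number $\eta\in(0,1/2]$. Consider the hypothesis

$$\gamma(\mathcal C)<k,\quad\text{and }\mathcal C\text{ has no }(m+1,\eta)\text{-obstruction of order at least }k. \tag{H}$$

We show that under (H) the constraint reduces to few instances of Fact 1. Define

$$s=\lceil2k^2\log N\rceil,\qquad r=\lceil2(m+1)\ln s\rceil,\qquad K=\lceil4s^2k\,\eta^{-r}\rceil.$$

In Sections 5.1–5.3 we assume (H) and work inside a fixed feasible set $U$. A set $B\subseteq U$ is *blocking* if $U\setminus B\notin\mathcal C$. Equivalently, it meets every feasible subset of $U$. Subsets of non-blocking sets are non-blocking. Let $B_1,\dots,B_M$ be all blocking sets of size at most $s$. They are nonempty, and $M+1\le(n+1)^s$.

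### 5.1 SMALL BLOCKING SETS

First we show that all larger blocking sets together can be dealt with by a few extra elements.

**Lemma 5.** *If $T\subseteq U$ meets each of $B_1,\dots,B_M$, then $\tau(T,U\setminus T)<2k$.*

*Proof.* Suppose not. We maintain a partition $U=A\cup E\cup D$ with $T\subseteq A$ and $\tau(A,E)\ge2k$, starting from $A=T$ and $D=\emptyset$. While $\tau(A,E)$ is finite, perform the following round.

Take a minimum completion, and move all but $2k$ of its elements from $E$ to $A$. Split the remaining $2k$ elements into two sets of size $k$. By submodularity, adding one of them to $A$ removes at least half of the current deficit. Move that set to $A$. Since the completion was minimum, we now have $\tau(A,E)=k$, and in particular $d(A)\ge1$.

Next choose a maximal family of disjoint completions of size less than $2k$. It has fewer than $k$ members, since $\gamma<k$. Move their union from $E$ to $D$. By maximality, $\tau(A,E)\ge2k$ again.

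Each round at least halves the deficit and leaves it at least 1, so there are at most $\log N$ rounds. Each adds fewer than $2k^2$ elements to $D$. At the end $\tau(A,E)=\infty$, which means that $D$ is blocking. But $|D|\le s$ and $D\cap T=\emptyset$, a contradiction. □

### 5.2 LOOSE COLLECTIONS

Call $J\subseteq\{1,\dots,M\}$ *loose* if $\bigcup_{j\in J}W_j$ is non-blocking for every choice of sets $W_j\subseteq B_j$ with $|W_j|\le m$. Subsets of loose sets are loose. We extract an obstruction from any large loose set.

**Lemma 6.** *Every loose set has fewer than $K$ elements.*

*Proof.* Suppose that $J$ is loose and $|J|=K$.

We first make the sets disjoint. Let $F$ consist of the elements that lie in at least $2s$ of the sets $B_j$, $j\in J$. Counting incidences shows that $|F|\le K/2$, and that each $F'\subseteq F$ meets at least $2|F'|$ of these sets. By Hall's theorem, we can assign distinct indices $j(v)\in J$ with $v\in B_{j(v)}$ to the elements $v\in F$.

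At least $K/2$ indices remain unassigned. For these, put $G_j=B_j\setminus F$. Each $G_j$ meets at most $s(2s-2)$ of the others. A greedy choice therefore gives at least $K/(4s^2)$ pairwise disjoint sets $G_j$, which we call *groups*. Let $Z_0$ be their union. The groups have two properties.

(a) For each group $G$, the set $F\cup G$ is blocking.

(b) If $Z\subseteq Z_0$ has at most $m$ elements in each group, then $F\cup Z$ is non-blocking.

Property (a) holds because $F\cup G_j\supseteq B_j$. For (b), use looseness with $W_{j(v)}=\{v\}$ for $v\in F$, with $W_j=Z\cap G_j$ for the groups, and with $W_j=\emptyset$ otherwise.

For $Z\subseteq Z_0$, let

$$\sigma(Z)=\tau\big(U\setminus(F\cup Z),\,Z\big).$$

This is the least number of elements whose removal from $Z$ makes $F\cup Z$ non-blocking. It is finite by (b). By (a), $\sigma(Z_0)\ge K/(4s^2)\ge k\eta^{-r}$.

We now construct $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_r$ with $\sigma(Z_i)\ge k\eta^{i-r}$. Given $Z_i$ with $i<r$, choose $\lfloor|Z_i\cap G|/(m+1)\rfloor$ disjoint cells of size $m+1$ inside $Z_i\cap G$, for each group $G$.

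Suppose every selector $P$ had $\sigma(Z_i\setminus P)\le\eta\,\sigma(Z_i)$. Then every selector would extend to a completion of the minor $(U\setminus(F\cup Z_i),Z_i)$ by at most $\eta\,\sigma(Z_i)$ elements. This minor would be an $(m+1,\eta)$-obstruction of order $\sigma(Z_i)\ge k$, contrary to (H). So some selector $P$ has $\sigma(Z_i\setminus P)>\eta\,\sigma(Z_i)$, and we set $Z_{i+1}=Z_i\setminus P$.

A group with $g>m$ remaining elements loses $\lfloor g/(m+1)\rfloor\ge g/(2(m+1))$ of them in one step. If it still had more than $m$ elements after $r$ steps, its size would be at most $s\exp(-r/(2(m+1)))\le1$, which is impossible. Thus $Z_r$ has at most $m$ elements in each group, and (b) gives $\sigma(Z_r)=0$. This contradicts $\sigma(Z_r)\ge k$. □

### 5.3 NARROW SYSTEMS

A *narrow system* is a list $(W_1,\dots,W_M)$ with $W_i\subseteq B_i$ and $1\le|W_i|\le m$. Put $a=(s+1)^m$.

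**Lemma 7.** *In deterministic time $\exp(O(aKs^2\log^2n))$, one can list narrow systems such that every feasible $R\subseteq U$ meets all sets of at least one listed system.*

*Proof.* For $1\le i\le M+1$ and $F\subseteq U$, let $\Lambda(i,F)$ consist of the sets $J\subseteq\{i,\dots,M\}$ such that

$$F\cup\bigcup_{j\in J}W_j\ \text{ is non-blocking for all choices of }W_j\subseteq B_j\text{ with }|W_j|\le m.$$

Its members are loose, so Lemma 6 gives $|\Lambda(i,F)|\le(M+1)^K$. It can be computed with at most $((M+1)a)^K$ feasibility tests.

For $i\le M$, let $W$ range over the subsets of $B_i$ of size at most $m$, including the empty set. Their number $a_i$ satisfies $2\le a_i\le a$. Each family $\Lambda(i+1,F\cup W)$ is contained in $\Lambda(i+1,F)$, which consists of the members of $\Lambda(i,F)$ that omit $i$. A set $J$ lies in all $a_i$ families exactly when $J\cup\{i\}\in\Lambda(i,F)$. Hence

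$$\sum_W|\Lambda(i+1,F\cup W)|\le(a_i-1)|\Lambda(i+1,F)|+|\{J\in\Lambda(i,F):i\in J\}|\le(a_i-1)|\Lambda(i,F)|.$$

Let $W(i,F)$ be the first $W$, in a fixed order, that minimizes the summand. Then

$$|\Lambda(i+1,F\cup W(i,F))|\le(1-1/a)\,|\Lambda(i,F)|. \tag{3}$$

Given a feasible $R\subseteq U$, start with $F=\emptyset$ and scan $i=1,\dots,M$.

- If $R$ meets $W(i,F)$, set $W_i=W(i,F)$ and leave $F$ unchanged.
- Otherwise, choose $v\in R\cap B_i$, set $W_i=\{v\}$, and replace $F$ by $F\cup W(i,F)$. Record $(i,v)$ as an *exception*.

The result is a narrow system, and $R$ meets all its sets. The set $F$ stays disjoint from $R$, so it is non-blocking and $\emptyset\in\Lambda(i,F)$ throughout. The size of $\Lambda(i,F)$ never increases during the scan, and (3) applies at each exception. There are therefore at most $b=aK\ln(M+1)$ exceptions.

The list of exceptions determines the whole scan without further knowledge of $R$. We try all lists of at most $b$ exceptions and keep the outcomes that are narrow systems. There are at most $(Mn+1)^b$ lists. The time bound follows from $M+1\le(n+1)^s$. □

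### 5.4 THE MAIN THEOREM

It remains to make the extra elements of Lemma 5 cheap. We do so by partial enumeration, as in [14].

**Algorithm 2** Enumerate and round

Input: parameters $m,k,\eta$ and an accuracy $\delta\in(0,1)$.

Set $h=\lceil2k/\delta\rceil$. For each $G\subseteq V$ with $|G|\le h$, do the following.

1. Set $U=\{v:f(v|G)\le f(G)/h\}$. Skip $G$ if $U\notin\mathcal C$.
2. List the narrow systems of Lemma 7 for $U$, and append to each the singletons $\{v\}$, $v\in G$.
3. For each system, apply Fact 1 on the ground set $U$ to obtain a set $T$.
4. Extend each $T$ to a feasible set by fewer than $2k$ elements of $U$, using exhaustive search.

Return the cheapest set found.

**Theorem 2.** *Under (H), Algorithm 2 achieves a factor $m+\delta$ in deterministic time*

$$\exp\!\Big(\delta^{-1}\big(k\log(nN)\big)^{O(m\log(1/\eta))}\Big).$$

*Proof.* Each $T$ meets all of $B_1,\dots,B_M$, so step 4 succeeds by Lemma 5.

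Let $R$ be optimal. If $|R|\le h$, take $G=R$. Otherwise build $G\subseteq R$ in $h$ steps, each time adding an element of $R$ with the largest gain. These gains are non-increasing and sum to $f(G)$. In either case $f(v|G)\le f(G)/h$ for all $v\in R$, so $R\subseteq U$.

By Lemma 7, $R$ meets all sets of some listed system. It also meets the appended singletons. For this system, $f(T)\le m\cdot\mathrm{OPT}$ and $T\supseteq G$. Each element added in step 4 has gain at most $f(G)/h\le\mathrm{OPT}/h$. The total cost is at most $(m+2k/h)\mathrm{OPT}\le(m+\delta)\mathrm{OPT}$.

There are at most $(n+1)^h$ choices of $G$. The time bound follows from Lemma 7, since $a$ and $K$ are both $s^{O(m\log(1/\eta))}$. □

The lower bounds of Section 3 show that (H) holds whenever any algorithm beats $m+1$.

**Theorem 3.** *Let $m\ge1$ be an integer and $\epsilon,\delta\in(0,1)$. Suppose a covering constraint $\mathcal C$ has an $(m+1-\epsilon,Q)$-algorithm. Then Algorithm 2, with $k$ and $\eta$ determined by $m,\epsilon,N,Q$, achieves a factor $m+\delta$ on $\mathcal C$ in deterministic time*

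$$\exp\!\big(\delta^{-1}z^{O(m\log(2m/\epsilon))}\big),\qquad z=(m/\epsilon)\log(nNQ).$$

*Proof.* Set $\eta=\epsilon/(2(m+1)^2)$. Lemma 2 gives $\gamma=O(m\log(NQ))$. By Lemma 3, every $(m+1,\eta)$-obstruction has order less than $\eta^{-2}\ln(3(Q+1))$. Thus (H) holds with $k=O(m^4\epsilon^{-2}\log(NQ))$, and Theorem 2 applies. □

A function is *quasi-polynomial* if its logarithm is bounded by a polynomial in $\log n$. Let $\mathfrak F$ be any class of constraints. Its *threshold* $\rho^*(\mathfrak F)$ is the infimum of the constants $\rho\ge1$ such that, for some quasi-polynomial $Q$, every member has a $(\rho,Q(n))$-algorithm. The threshold is $\infty$ if there is no such constant.

**Corollary 1.** *Let $\mathfrak F$ be any class of covering constraints with $N$ quasi-polynomial in $n$.*

1. *The threshold $\rho^*(\mathfrak F)$ is a positive integer or $\infty$.*
2. *If it is finite, the factor $\rho^*(\mathfrak F)+\delta$ is achievable in deterministic quasi-polynomial time for every fixed $\delta>0$.*
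3. *For an integer $m\ge1$, we have $\rho^*(\mathfrak F)\le m$ if and only if all members satisfy (H), for some constant $\eta$ and some $k$ bounded by a polynomial in $\log n$.*

*Proof.* Suppose $\rho^*<m+1$. Then, for some fixed $\epsilon\in(0,1)$ and quasi-polynomial $Q$, all members have $(m+1-\epsilon,Q(n))$-algorithms. The proof of Theorem 3 gives the condition in part 3. Conversely, under that condition, Theorem 2 gives quasi-polynomial time $(m+\delta)$-approximations, and so $\rho^*\le m$. This proves part 3. Taking $m=\lfloor\rho^*\rfloor$ proves parts 1 and 2. □

Every positive integer $m$ occurs. By Fact 1 and Lemma 3, it is the threshold of the constraints that ask for one element from each of $n/m$ disjoint $m$-sets.

## 6 SPECIFIC CONSTRAINTS

The grid number explains the complementarity observed in [12]. Let $(A,E)$ attain $\gamma$, and take blocking sets with respect to $U=V$.

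- The set $V\setminus A$ contains a minimal blocking set, which meets all $\gamma$ disjoint completions. So $\gamma$ is at most the largest size of a minimal blocking set, which is at most the relaxation factor of [12].
- Every minimal feasible subset of $A\cup E$ has at least $\gamma$ elements. So $\gamma$ is at most the largest size of a minimal feasible set, which governs the semigradient bound.
- The disjoint completions contain at least $\gamma^2$ elements. So $\gamma\le\sqrt n$, which governs the ellipsoidal bound.

The three bounds are thus upper estimates of the same quantity.

### 6.1 MATROID CONSTRAINTS

For the spanning sets of a matroid, $\gamma$ is the largest $k$ such that some matroid minor has rank at least $k$ and $k$ disjoint bases. We may take $N\le2n$.

**Corollary 2.** *For every matroid and every fixed polynomial query budget large enough to run the algorithm of Theorem 1, the optimal factor lies between $\Omega(\gamma/\log n)$ and $O(\gamma\log n)$.*

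**Cardinality Constraints.** Consider $|X|\ge\ell$. A minor with $0<\tau<\infty$ asks for $j\le\ell$ out of at most $j+n-\ell$ elements. Hence $\gamma=\max\{k\le\ell:k(k-1)\le n-\ell\}$.

**Spanning Trees.** Here $\gamma$ is the largest $k$ such that some graph minor, with parallel edges kept, has more than $k$ vertices and $k$ edge-disjoint spanning trees. For $K_{2,p}$, every minor with at least four vertices has a vertex of degree at most 2, so $\gamma\le2$. Table 2 shows that all three earlier bounds can be polynomially too large at once.

| Constraint | Relaxation [12] | Semigradient [11] | Ellipsoidal [7] | Optimal factor |
|---|---|---|---|---|
| At least $\ell$ elements | $n-\ell+1$ | $\ell$ | $\sqrt n$ | $\min\{\ell,\sqrt{n-\ell+1}\}$ |
| Spanning trees of $K_{2,p}$ | $p$ | $p$ | $\sqrt p$ | $1$ |

Table 2: Approximation factors, up to constant and logarithmic terms.

### 6.2 SET COVERS

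For set cover, $N$ is the size of the universe. No bound on frequencies is needed.

**Corollary 3.** *Take any class of set cover or multi-set cover instances of polynomial size. Either it has a deterministic quasi-polynomial time approximation scheme for all submodular costs, or no algorithm with quasi-polynomially many queries achieves a constant factor below 2 on it.*

**Non-monotone costs.** All our upper bounds extend to nonnegative submodular $f$. Following [12, Lemma 3], apply them to $g-g(\emptyset)$, where $g(X)=\min_{Y\supseteq X}f(Y)$. Then return a superset of the output that attains this minimum.

### 6.3 GENERAL CONSTRAINTS

Integrality depends on the covering structure, as the next result shows.

**Proposition 1.** *For every real $\rho>1$, some class of constraints closed under supersets has threshold exactly $\rho$.*

Appendix A contains the proof.

## 7 DISCUSSION

For covering constraints, grids and obstructions account for all oracle hardness. This holds up to logarithmic factors in general, and exactly for constant factors. In the latter range, enumeration and threshold rounding match every quasi-polynomial query algorithm, even a randomized one with unlimited computation.

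Three questions remain. Does Theorem 3 hold with polynomial time when $N$ and $Q$ are polynomial? Can the logarithmic gap in Theorem 1 be closed for growing factors? Finally, is there a graph-by-graph classification for paths, cuts and perfect matchings? Their direct encodings as covering constraints have exponentially large $N$, so our bounds are not informative for them.

## A Proof of Proposition 1

*Proof.* Let $\theta=1/\rho$. For each large integer $g$, split a ground set of size $n=g^2$ into rows $H_1,\dots,H_g$ of size $g$. Put

$$M=\lceil\exp(\sqrt g)\rceil,\qquad \xi=g^{-1/8},\qquad t=\lceil3\xi^{-2}\ln n\rceil.$$

Draw sets $R_1,\dots,R_M$ by including each element in each set independently with probability $\theta$. With probability tending to 1, all $R_i$ have at least $g$ elements, and

$$\Big|\frac1t\sum_{i\in I}|R_i\cap S|-\theta g\Big|<\xi g\quad\text{for all }I\subseteq\{1,\dots,M\},\ S\subseteq V\text{ with }|I|=t,\ |S|=g. \tag{4}$$

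Indeed, the size condition fails with probability at most $M\exp(-\Omega(g^2))$. By Hoeffding's inequality, (4) fails with probability at most $2M^tn^g\exp(-2\xi^2tg)$. This tends to zero, because $\ln M\le\xi^2g$ for large $g$ and $\ln n\le\xi^2t/3$.

Fix such sets. Let $\mathcal C_g$ consist of all sets that contain a row or some $R_i$.

*Lower bound.* We have $\tau(\emptyset,V)=g$. By (4), for each $S$ with $|S|\le g$, fewer than $t$ indices satisfy $|R_i\cap S|>(\theta+\xi)g$. For quasi-polynomial $Q$ and large $g$, we have $t/M\le1/(3(Q+1))$. Lemma 1, applied to a uniformly random $R_i$, shows that the factor is at least $1/(\theta+\xi)$.

*Upper bound.* Compute a greedy vector $y^j$ for each row, using $n$ queries in total. Call $R_i$ a *candidate* if $y^j(R_i)<(\theta-\xi)f(H_j)$ for every $j$.

There are fewer than $t$ candidates. Otherwise, let $x$ be the average indicator vector of $t$ of them. Then $\langle y^j,x\rangle<(\theta-\xi)\,y^j(H_j)$ for every $j$, so each row contains an element $v$ with $x_v<\theta-\xi$. These $g$ elements form a set $S$ that violates (4).

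Query all candidates, and return the cheapest row or candidate. By (1), every other $R_i$ satisfies $f(R_i)\ge(\theta-\xi)f(H_j)$ for some $j$. This gives the factor $1/(\theta-\xi)$ with at most $n+t$ queries.

Both bounds tend to $\rho$ as $g\to\infty$. Finitely many members do not affect a threshold, so the class of all $\mathcal C_g$ has threshold $\rho$. □
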